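\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sign}{sign}

\title{Cavity analysis for logistic regression with a fixed design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The risk of ridge regression has a closed form for every design matrix. For logistic regression with as many effective parameters as observations, up to a constant factor, exact results have relied on a random model for the design. In this paper, we obtain such results for a given design, the only randomness being in the labels. We attach to the design and to the label probabilities a system of deterministic equations, with a few unknowns per observation, and we show that it has a unique solution for every positive $\ell_2$-penalty. This solution gives the risk, the bias, the variance and the distribution of the fitted values, up to an error controlled by a coherence parameter that is computed from the solution itself. Leverages may be unequal and the model may be misspecified. With an additional $\ell_1$-penalty, the same method gives the selection probabilities of the variables, under sampling of the labels or resampling of a fixed data set.
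\end{abstract}

\section{Introduction}

For the square loss, the risk of the $\ell_2$-regularized estimator is an explicit function of the design and of the means and variances of the outputs. No distribution is needed for the covariates, and no relation between their number $p$ and the sample size $n$. Bach~\cite{bach} showed that the same bias-variance formula holds for the logistic loss, by comparing the estimator with one Newton step from the true parameter. The hypothesis of~\cite[Theorem 2]{bach} forces the degrees of freedom to be at most $\sqrt n/16$. The approach has since been developed much further~\cite{ostrovskii,marteau}, but it cannot give exact values when the degrees of freedom are proportional to $n$. In that regime, the quadratic approximation at the true parameter predicts the wrong bias and the wrong variance~\cite{surcandes}.

A different theory gives exact values in this proportional regime, for random designs. It covers Gaussian covariates~\cite{bayati,elkaroui,donoho,surcandes,salehi}, independent rows that behave like Gaussian ones~\cite{saeed}, rotationally invariant matrices~\cite{gerbelot} and, for the square loss, Gaussian matrices with a variance profile~\cite{bao}. Recent work reduces the randomness to random signs~\cite{dudeja1,dudeja2}, or follows first-order methods on special deterministic matrices~\cite{gorini}, by showing that these matrices imitate a random ensemble. Closest to our setting, Lei, Bickel and El Karoui~\cite{lei} prove that the coordinates of an M-estimator with a fixed design and a strongly convex loss are asymptotically normal. Their result is centered and scaled by the true mean and variance, and they leave the determination of this variance open.

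In this paper, we determine the behavior of logistic regression in the proportional regime, in the fixed design setting of~\cite{bach}. The estimator is still close to a weighted least-squares estimator with nearly uncorrelated responses. However, the weights and responses do not come from a Taylor expansion. They solve \emph{cavity equations}, written for the design at hand. The approximation is valid when two matrices built from the solution have small off-diagonal entries, on average and at any rate. The design does not have to imitate a random ensemble.

Equations of this type are known as heuristics. They extend the adaptive TAP equations of~\cite{opper}, and were derived by the replica method to approximate resampling averages in~\cite{malzahn,takahashi}. Our contribution is to prove that they are well posed and correct for a fixed matrix. The proof borrows the idea of approaching a minimizer by an iteration run at its stationary variance~\cite{bolthausen,bayati,donoho}, the use of nonlinearities with zero mean derivative~\cite{ma,rangan}, and second-order Poincar\'e inequalities~\cite{chatterjee}, which were also used in~\cite{lei}.

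We present the general tool in Section~\ref{sec:cavity} and specialize it to the logistic loss in Section~\ref{sec:log}. The main result is in Section~\ref{sec:L2}, which treats the $\ell_2$-norm, and Section~\ref{sec:L1} adds the $\ell_1$-norm. All statements are uniform in $n$, $p$ and the design, but the dependence of the error on the coherence is not explicit.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|B\|_F$ for the Frobenius norm, and $\|B\|_4=(\sum_{i,j}B_{ij}^4)^{1/4}$. The matrix $\off(B)$ is $B$ with its diagonal set to zero, and $\preccurlyeq$ is the positive semi-definite order. Given numbers $\Lambda_j$ and $S_j$, we denote by $\Lambda$ and $S$ the corresponding diagonal matrices. We use the quadratic Wasserstein distance $\mathcal W_2$, and the distance $d_{\rm BL}$ defined by $1$-Lipschitz test functions bounded by one. Probability spaces are enlarged when needed.

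\section{Cavity equations and approximate minimizers}
\label{sec:cavity}

This section deals with a general random objective
\begin{equation}
\label{eq:F}
F(w)=\sum_{j=1}^N\rho_j(a_j^\top w,y_j)+\frac{\alpha}{2}\|w\|^2,\qquad w\in\rb^p .
\end{equation}
Here $\alpha\geqslant0$, the nonzero vectors $a_j$ are the rows of a deterministic matrix $A$, the $y_j$ are independent real random variables, and each $\rho_j:\rb^2\to\rb$ is convex in its first argument.

\subsection{Weighted least-squares}

Suppose first that the $j$-th loss is $u\mapsto\Lambda_ju^2/2-\xi_ju$, with $\Lambda_j\geqslant0$. Let
$$
Q=A^\top\Lambda A+\alpha I,\qquad Q_j=Q-\Lambda_ja_ja_j^\top,\qquad G=AQ^{-1}A^\top,\qquad M=\off(G),
$$
where all $Q_j$ are required to be invertible. The minimizer is $Q^{-1}A^\top\xi$ and the fitted values are $G\xi$. Put $\gamma_j=a_j^\top Q_j^{-1}a_j$ and $c_j=1+\gamma_j\Lambda_j$. The Sherman--Morrison formula gives $Q_j^{-1}a_j=c_jQ^{-1}a_j$. Thus $G_{jj}=\gamma_j/c_j$, and the prediction at $a_j$ obtained without the $j$-th term is $c_j(M\xi)_j$. If the $\xi_j$ are uncorrelated, with means $\mu_j$ and variances $S_j$, the sensitivity $\gamma_j$ and the mean and variance of this leave-one-out prediction are
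\begin{equation}
\label{eq:linear}
\gamma_j=a_j^\top Q_j^{-1}a_j,\qquad m_j=c_j(M\mu)_j,\qquad s_j^2=c_j^2(MSM)_{jj}.
\end{equation}

\subsection{General losses}

Conversely, let $\gamma_j>0$, $m_j\in\rb$ and $s_j\geqslant0$ be given. Define a fitted value and a residual as functions of a leave-one-out prediction $h$:
$$
u_j(h,y)=\mathop{\rm argmin}_{u\in\rb}\Big\{\rho_j(u,y)+\frac{(u-h)^2}{2\gamma_j}\Big\},\qquad r_j(h,y)=\frac{u_j(h,y)-h}{\gamma_j}.
$$
Then $-r_j$ is a subgradient of $\rho_j(\cdot,y)$ at $u_j$. Moreover, $u_j$ is nondecreasing and $r_j$ is nonincreasing in $h$. For a standard normal variable $Z_j$ independent of $y_j$, let
\begin{equation}
\label{eq:variables}
H_j=m_j+s_jZ_j,\quad U_j=u_j(H_j,y_j),\quad R_j=r_j(H_j,y_j),\quad \Xi_j=R_j+\Lambda_jU_j .
\end{equation}
We call $\Xi_j$ the \emph{pseudo-response}, and we ask that
\begin{equation}
\label{eq:local}
\frac1{1+\gamma_j\Lambda_j}=\E\,\partial_hu_j(H_j,y_j),\qquad \mu_j=\E\,\Xi_j,\qquad S_j=\var\Xi_j .
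\end{equation}
(If $s_j=0$, the existence of the derivative is part of the requirement.) The \emph{cavity equations} are Eqs.~(\ref{eq:linear}) and~(\ref{eq:local}), in the unknowns $(\gamma_j,m_j,s_j,\Lambda_j,\mu_j,S_j)_{j\leqslant N}$.

We have $\Xi_j=(c_jU_j-H_j)/\gamma_j=c_jR_j+\Lambda_jH_j$. By Gaussian integration by parts, the choice of $\Lambda_j$ makes $\Xi_j$ uncorrelated with $Z_j$. Hence $S_j=c_j\cov(\Xi_j,R_j)$, and
\begin{equation}
\label{eq:orth}
\E\,Z_j\Xi_j=0,\qquad S_j\leqslant c_j^2\,\E R_j^2 .
\end{equation}

The \emph{coherence} of a solution is
\begin{equation}
\label{eq:delta}
\delta=N^{-1/4}\big(1+\|M\|_4+\|\off(MSM)\|_4\big).
\end{equation}
In the least-squares problem, $M$ measures the influence of one response on the other fitted values, and $MSM$ the covariances between leave-one-out predictions. If these matrices have bounded operator norms, then $\delta\to0$ as soon as $N\to\infty$ and their off-diagonal entries tend to zero uniformly. Their row norms need not be small.

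For $L\geqslant1$, we say that a solution is \emph{$L$-regular} if $\|G\|\leqslant L$, all the numbers $\gamma_j$, $\Lambda_j$, $S_j$, $\E y_j^4$ are at most $L$, and all the functions $r_j$ are $L$-Lipschitz on $\rb^2$. The next proposition is our main technical result (see proof in Appendix~\ref{app:main}).

\begin{proposition}[Approximate minimizers]
\label{prop:main}
For all $L\geqslant1$ and $\eps>0$, there is $\delta_0=\delta_0(L,\eps)>0$ with the following property. For any $L$-regular solution with $\delta\leqslant\delta_0$, there are standard normal variables $Z_1,\dots,Z_N$, with $Z_j$ independent of $y_j$ for each $j$, such that the variables in Eq.~(\ref{eq:variables}) satisfy:
\begin{itemize}
\item[(a)] $\E\|U-G\Xi\|^2\leqslant\eps N$;
\item[(b)] $\E\big|\sum_j[\varphi_j(H_j,y_j)-\E\varphi_j(H_j,y_j)]\big|\leqslant\eps N$ for all $1$-Lipschitz functions $\varphi_j$;
\item[(c)] $\E\big|(\Xi-\mu)^\top B(\Xi-\mu)-\tr BS\big|\leqslant\eps N$ for all $B\in\rb^{N\times N}$ with $\|B\|\leqslant1$;
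\item[(d)] $\sum_i\mathcal W_2^2\big([B(\Xi-\mu)]_i,\,\mathcal N(0,(BSB^\top)_{ii})\big)\leqslant\eps N$ if moreover $\|B\|_4\leqslant\delta_0N^{1/4}$.
\end{itemize}
\end{proposition}

The $Z_j$ are not mutually independent, and $Z_j$ depends on the $y_k$, $k\neq j$. To interpret~(a), let $\tilde w=Q^{-1}A^\top\Xi$ be the weighted least-squares estimator computed from the pseudo-responses, and let $e=U-G\Xi$. Then
\begin{equation}
\label{eq:kkt}
A\tilde w=U-e,\qquad \alpha\tilde w=A^\top(R+\Lambda e).
\end{equation}
For $e=0$, these are the optimality conditions for $F$. Thus $\tilde w$ plays the role of the one-step Newton iterate in~\cite{bach}.

\section{Application to logistic regression}
\label{sec:log}

Let $X\in\rb^{n\times p}$ be a deterministic matrix with nonzero rows $x_i$. Let $\ell(u)=\log(1+e^u)$, and let $\sigma=\ell'$ be the sigmoid function. We make one assumption on the labels:
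\begin{itemize}
\item[\textbf{(A1)}] \emph{Independent labels}: $y_1,\dots,y_n\in\{0,1\}$ are independent, with means $\bar y_i\in(0,1)$.
\end{itemize}
The $\bar y_i$ are arbitrary and need not follow a logistic model. The empirical risk and the generalization performance are
$$
\hat J_0(w)=\frac1n\sum_{i=1}^n\big\{\ell(x_i^\top w)-y_ix_i^\top w\big\},\qquad J_0(w)=\frac1n\sum_{i=1}^n\big\{\ell(x_i^\top w)-\bar y_ix_i^\top w\big\}.
$$
We denote by $\hat w_\lambda$ the minimizer of $\hat J_0(w)+\frac\lambda2\|w\|^2$. This corresponds to Eq.~(\ref{eq:F}) with $N=n$, $A=X$, $\alpha=n\lambda$ and $\rho_i(u,y)=\ell(u)-yu$. The variables in Eq.~(\ref{eq:variables}) are then given by
\begin{equation}
\label{eq:U}
U_i=m_i+s_iZ_i+\gamma_i\big(y_i-\sigma(U_i)\big),\qquad \Xi_i=y_i-\sigma(U_i)+\Lambda_iU_i .
\end{equation}
We have $\partial_hu_i=\partial_yr_i=(1+\gamma_i\ell''(u_i))^{-1}$ and $|\partial_hr_i|\leqslant1/4$. Eqs.~(\ref{eq:local}) and~(\ref{eq:orth}) therefore imply $0<\Lambda_i\leqslant1/4$ and $S_i\leqslant(1+\gamma_i/4)^2$. The equations are well posed for every design, whatever its coherence (see proof in Appendix~\ref{app:exist}):

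\begin{proposition}[Existence and uniqueness]
\label{prop:exist}
Assume \textbf{(A1)}. The cavity equations have exactly one solution if $\lambda>0$, and at most one if $\lambda=0$.
\end{proposition}

In particular, $\delta$ is a deterministic function of $(X,\bar y,\lambda)$. So are the predicted mean and covariance of the estimator,
$$
\bar w=Q^{-1}X^\top\mu,\qquad V=Q^{-1}X^\top SXQ^{-1}.
$$

\section{Regularization by the $\ell_2$-norm}
\label{sec:L2}

\subsection{Exact performance}

We first consider the following scale of regularization:
\begin{itemize}
\item[\textbf{(A2)}] \emph{Bounded design}: $\|X\|^2\leqslant Ln\lambda$.
\end{itemize}
This is the usual scaling in the proportional regime~\cite{salehi}, and it allows degrees of freedom of order $n$. There is no restriction on $p$. Since the equations depend on $X$ only through $XX^\top$, kernel methods are included. The following theorem is proved in Appendix~\ref{app:L2}.

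\begin{theorem}[Exact performance for a fixed design]
\label{theo:main}
For all $L\geqslant1$ and $\eps>0$, there is $\delta_0=\delta_0(L,\eps)>0$ such that the following holds whenever \textbf{(A1)} and \textbf{(A2)} are satisfied and $\delta\leqslant\delta_0$.
\begin{itemize}
\item[(a)] \emph{Fitted values.} There are standard normal variables $Z_i$, with $Z_i$ independent of $y_i$, such that with probability at least $1-\eps$, the solutions $U_i$ of Eq.~(\ref{eq:U}) satisfy
$$\frac1n\sum_{i=1}^n(x_i^\top\hat w_\lambda-U_i)^2\leqslant\eps .$$
\item[(b)] \emph{Risk.} Let the functions $\varphi_i(u,y)$ be $1$-Lipschitz in $u$, with $|\varphi_i(0,y)|\leqslant1$. With probability at least $1-\eps$, we have $\big|\frac1n\sum_i[\varphi_i(x_i^\top\hat w_\lambda,y_i)-\E\varphi_i(U_i,y_i)]\big|\leqslant\eps$. In particular, with this probability,
\begin{equation}
\label{eq:risk}
\bigg|J_0(\hat w_\lambda)-\frac1n\sum_{i=1}^n\E\big[\ell(U_i)-\bar y_iU_i\big]\bigg|\leqslant\eps .
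\end{equation}
\item[(c)] \emph{Bias and variance.} Let $w_0\in\rb^p$, and let $P$ satisfy $P^\top P\preccurlyeq X^\top X+n\lambda I$. With probability at least $1-\eps$,
$$
\Big|\,\|P(\hat w_\lambda-w_0)\|-\big(\|P(\bar w-w_0)\|^2+\tr PVP^\top\big)^{1/2}\Big|\leqslant\eps\sqrt n .
$$
\item[(d)] \emph{Normality.} If moreover $P$ has $n$ rows and $\|PQ^{-1}X^\top\|_4\leqslant\delta_0n^{1/4}$, then
$$
\frac1n\sum_{k=1}^nd_{\rm BL}\big([P(\hat w_\lambda-\bar w)]_k,\ \mathcal N(0,(PVP^\top)_{kk})\big)\leqslant\eps .
$$
\end{itemize}
\end{theorem}

\paragraph{Relationship to self-concordant analysis.}
For a logistic model with parameter $w_0$, the Newton iterate of~\cite{bach} is the weighted least-squares estimator obtained by freezing $U_i$ at $x_i^\top w_0$ and taking $\Lambda_i=\ell''(x_i^\top w_0)$. With these values and $P=\Lambda^{1/2}X$, the two terms in~(c) are the quantities $nb_2$ and $d_2$ of~\cite[Theorem 2]{bach}. The bias-variance formula thus keeps its form in the proportional regime, once $\Lambda$, $\mu$ and $S$ are taken from the cavity equations. Similarly, (b) shows that the optimism $J_0(\hat w_\lambda)-\hat J_0(\hat w_\lambda)$ is close to $\frac1n\sum_i\cov(y_i,U_i)$. Our errors are additive. They identify the excess risk when it is of order one, and do not replace the relative bounds of~\cite{bach} when it is small.

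\paragraph{Relationship to random designs.}
Suppose that $\lambda=0$, that $\bar y_i=1/2$, and that the projection on the column space of $X$ has constant diagonal $p/n$. For unknowns that do not depend on $i$, with $m_i=\mu_i=0$, the cavity equations reduce to
$$
\E\,\partial_hu_i(s_iZ_i,y_i)=1-p/n,\qquad \E(U_i-s_iZ_i)^2=s_i^2\,p/n .
$$
These are the scalar equations found for Gaussian designs in~\cite{elkaroui,surchen}. In general, each observation has its own sensitivity, bias and variance.

\subsection{Weak or no regularization}

Assumption \textbf{(A2)} excludes maximum likelihood, as well as designs with a few very large singular values. It can be replaced by the following:
\begin{itemize}
\item[\textbf{(A3)}] \emph{Spread design and bounded solution}: for every set $\mathcal I$ of at most $n/L$ indices, $X^\top X\preccurlyeq L\big(\sum_{i\notin\mathcal I}x_ix_i^\top+n\lambda I\big)$. Moreover, the cavity equations have a solution with $\max_i\gamma_i\leqslant L$ and $\frac1n\sum_i(m_i^2+s_i^2)\leqslant L$.
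\end{itemize}

\begin{theorem}[Weak or no regularization]
\label{theo:weak}
Theorem~\ref{theo:main} holds for all $\lambda\geqslant0$ with \textbf{(A3)} in place of \textbf{(A2)}. The minimizer then exists and is unique with probability at least $1-\eps$ (we set $\hat w_\lambda=0$ otherwise).
\end{theorem}

\subsection{Study of the coherence}

For a given problem, $\delta$ is obtained by solving the equations. We now show that it is small for most designs, simultaneously for all label probabilities. By rescaling $X$, we assume in this section that $n\lambda=1$ (see proof in Appendix~\ref{app:typical}).

\begin{proposition}[Typical designs]
\label{prop:typical}
Let $n\geqslant3$, and let $X$ be a random matrix whose law is unchanged when the signs of any two rows are flipped. Assume that $\P(|\varphi(X)-\E\varphi(X)|\geqslant t)\leqslant2e^{-nt^2/L}$ for all $t>0$ and all $\varphi$ that are $1$-Lipschitz for the Frobenius norm. Outside an event of probability $e^{-n}$, if $\|X\|^2\leqslant L$, then
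$$\sup_{\bar y\in(0,1)^n}\delta\leqslant C_L\,n^{-1/4}\sqrt{\log n},$$
where $C_L$ depends only on $L$.
\end{proposition}

This applies to independent centered Gaussian rows, each with its own covariance of norm $O(1/n)$. It also applies to $OX_0$, where $X_0$ is any matrix of bounded norm and $O$ is a uniform rotation~\cite{ledoux}. Theorem~\ref{theo:main} then holds for the realized design, even if the $\bar y_i$ are chosen after seeing all of it.

\paragraph{An explicit design.}
Fix $k\geqslant2$ and $b_1,\dots,b_k>0$, and let $p$ be a large prime. Let $O_a$ be the $p\times p$ circulant matrix with eigenvalue $\exp(2\pi\mathrm{i}\,al^3/p)$ at frequency $l$. It is real and orthogonal, and it fixes the constant vectors. For $a\neq a'$, Weil's bound shows that the entries of $O_aO_{a'}^\top$ are at most $2p^{-1/2}$ in absolute value. Let $X$ be obtained by stacking $b_1O_1,\dots,b_kO_k$, and let the labels follow the logistic model with $w_0=(\beta,\dots,\beta)$. The leverages and the $\bar y_i=\sigma(\beta b_a)$ vary from block to block. The map used in Appendix~\ref{app:exist} preserves vectors that are constant on blocks, so the solution has this form. The block $(a,a')$ of $M$, and that of $MSM$, is then a bounded multiple of $O_aO_{a'}^\top$. Hence $\delta=O(n^{-1/4})$.

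\paragraph{A condition is needed.}
Let $n=2p$, let each canonical basis vector appear twice in the design, and let $\bar y_i=1/2$. Each fitted value takes three values, whereas $U_i$ has a continuous law, and neither law depends on $n$. Thus Theorem~\ref{theo:main} fails without the assumption on $\delta$. Similar designs are used as counterexamples in~\cite{lei}.

\section{Regularization by the $\ell_1$-norm}
\label{sec:L1}

We keep the normalization $n\lambda=1$, and consider for $\nu>0$ the minimizer $\hat w$ of
$$
\sum_{i=1}^nk_i\big\{\ell(x_i^\top w)-y_ix_i^\top w\big\}+\nu\|w\|_1+\frac12\|w\|^2 .
$$
In the \emph{sampling} setting, $k_i=1$ and the labels satisfy \textbf{(A1)}. In the \emph{resampling} setting, the labels are fixed and the weights $k_i\in[0,L]$ are independent; they play the role of the random variables in Eq.~(\ref{eq:F}). Bernoulli weights give a form of stability selection~\cite{stability}.

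We treat the penalty as $p$ additional terms. Thus $N=n+p$, the vector $a_{n+j}$ is the $j$-th canonical basis vector, $\rho_{n+j}(u,y)=\nu|u|$ and $y_{n+j}=0$. Then $U_{n+j}$ is the Gaussian variable $H_{n+j}$ soft-thresholded at $\nu\gamma_{n+j}$. It is nonzero with probability
$$q_j=\P(|H_{n+j}|>\nu\gamma_{n+j})=1/c_{n+j}.$$
We assume:
\begin{itemize}
\item[\textbf{(A4)}] \emph{Non-degenerate solution}: $\|X\|\leqslant L$, $\nu\leqslant L$, and we are given a solution of the cavity equations with $s_{n+j}\geqslant1/L$ for all $j\leqslant p$.
\end{itemize}

\begin{theorem}[Selection probabilities]
\label{theo:L1}
For all $L\geqslant1$ and $\eps>0$, there is $\delta_0>0$ such that, in both settings, if \textbf{(A4)} holds and $\delta\leqslant\delta_0$, the variables $Z_{n+j}$ can be chosen so that
$$
\sum_{j=1}^p\E(\hat w_j-U_{n+j})^2\leqslant\eps N,\qquad \sum_{j=1}^p\P(\sign\hat w_j\neq\sign U_{n+j})\leqslant\eps N .
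$$
In particular, $\sum_j|\P(\hat w_j\neq0)-q_j|\leqslant\eps N$. In the sampling setting, if the columns $X_j$ of $X$ are nonzero, a solution exists, and every solution satisfies
\begin{equation}
\label{eq:slow}
s_{n+j}\geqslant\frac{\|X_j\|\,\min_i\sqrt{\bar y_i(1-\bar y_i)}}{(1+\|X\|^2/4)^2}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:L1}. Here $\delta$ also measures the coherence between variables.

\paragraph{Comparison with earlier work.}
The result of~\cite[Theorem 4]{bach} gives conditions under which all signs are correct. Theorem~\ref{theo:L1} concerns a regime where a positive fraction of the signs are wrong, and gives the probability of each sign for most variables. In the resampling setting, it justifies the type of approximation proposed in~\cite{malzahn,takahashi}, for bounded weights and in the presence of an $\ell_2$-penalty. In that setting, the equations and $\delta$ depend only on the observed data.

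\section{Conclusion}

We have shown that the reduction of logistic regression to weighted least-squares extends to the proportional regime for a fixed design of small coherence, with weights and responses given by the cavity equations.

Several questions remain open. First, our proof gives no explicit rate in $\delta$, and its conclusions hold on average over observations or variables. Second, Theorem~\ref{theo:L1} does not cover the $\ell_1$-penalty alone. Finally, designs with small groups of nearly identical rows, as well as multi-class models, would require equations with a matrix weight for each group.

\appendix

\section{Proof of Proposition~\ref{prop:main}}
\label{app:main}

We rewrite (a) as a fixed-point equation and smooth it. We then show that its iterates have nearly Gaussian coordinates, and that they converge. Constants $C_L$ depend only on $L$.

\subsection{A fixed-point equation}

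Let $\tau_j=s_j/c_j$, so that $\tau_j^2=(MSM)_{jj}\leqslant C_L$, and let
$$f_j(z,y)=(r_j+\Lambda_ju_j)(m_j+c_jz,y)-\mu_j .$$
Since $u_j=h/c_j+G_{jj}(r_j+\Lambda_ju_j)$ and $m_j=c_j(M\mu)_j$, we have
\begin{equation}
\label{eq:ident}
u_j(m_j+c_jz,y)=(G\mu)_j+z+G_{jj}f_j(z,y).
\end{equation}
With $\zeta_j=\tau_jZ_j$, this gives
\begin{equation}
\label{eq:fixed}
\Xi_j-\mu_j=f_j(\zeta_j,y_j),\qquad U-G\Xi=\zeta-M(\Xi-\mu).
\end{equation}
The function $f_j$ is $C_L$-Lipschitz. At $(\zeta_j,y_j)$, it satisfies $\E f_j=\E Z_jf_j=0$ and $\E f_j^2=S_j$, and hence also $\E f_j^4\leqslant C_L$.

Recall that $u_j$ is nondecreasing, $r_j$ is nonincreasing, and $1-\Lambda_jG_{jj}=1/c_j$. By Eq.~(\ref{eq:ident}), the slopes of $f_j$ in $z$ therefore lie in $I_j=[-1/G_{jj},\,c_j\Lambda_j]$. For $x\in I_j$, expanding $(1+G_{jj}x)(\Lambda_j-x/c_j)\geqslant0$ gives
\begin{equation}
\label{eq:slope}
\frac{G_{jj}}{c_j}\,x^2\leqslant\Lambda_j+(2\Lambda_jG_{jj}-1)x,\qquad\text{where }|2\Lambda_jG_{jj}-1|\leqslant1 .
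\end{equation}

Fix $\eta>0$, small enough depending on $L$. Let $\Omega$ be diagonal with entries $\omega_j=(1-\eta)\Lambda_j+\eta/L$. Since $G\Lambda G\preccurlyeq G$ and $G^2\preccurlyeq LG$, we have $G\Omega G\preccurlyeq G$. With $\Delta=G-M$, it follows that
\begin{equation}
\label{eq:W}
0\preccurlyeq M\Omega M\preccurlyeq W:=G-\Delta\Omega G-G\Omega\Delta+\Delta^2\Omega .
\end{equation}
We have $\|W\|\leqslant C_L$, $|W_{jk}|\leqslant C_L|M_{jk}|$ for $j\neq k$, and
\begin{equation}
\label{eq:Wjj}
W_{jj}=G_{jj}(1-\omega_jG_{jj})\leqslant G_{jj}/c_j+\eta L^2\Lambda_j .
\end{equation}

\subsection{Smoothing}

Let $v_j=(v_{j1},v_{j2})$ be independent standard normal vectors. We may assume that $y_j=Y_j(v_{j1})$, with $Y_j$ nondecreasing. In the next lemma, functions are evaluated at $(\tau_jZ,v_j)$, with $Z$ standard normal and independent of $v_j$.

\begin{lemma}
\label{lem:smooth}
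There are smooth functions $\psi_j(z,v_j)$, bounded together with their derivatives of order at most three by a constant depending only on $L$ and $\eta$, such that
$$
\E\psi_j=\E\partial_z\psi_j=0,\qquad \E\psi_j^2=S_j,\qquad \E(\psi_j-f_j)^2\leqslant C_L\eta,
$$
\begin{equation}
\label{eq:contract}
W_{jj}\,\E(\partial_z\psi_j)^2\leqslant(1-\eta)\,\omega_j .
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $j$, except in $G_{jj}$ and $W_{jj}$. Let $f_1=f$ if $\tau\geqslant\eta$, and $f_1(z,y)=f(0,y)$ otherwise. Then $\|f_1-f\|_{L^2}\leqslant C_L\eta$.

Clip the values of $f_1$ and of $Y$ to $[-K,K]$. By the fourth moment bounds, each clipping costs at most $C_L/K$ in $L^2$. Next convolve both functions with smooth probability kernels of radius $b$. This changes the first by at most $C_Lb$ uniformly. It changes the second by at most $\sqrt{8b}\,K$ in $L^2$, because it is monotone and bounded by $K$. Call $\tilde y$ the smoothed version of $y$, and $f_2$ the smoothed $f_1$ evaluated at $(z,\tilde y)$. Choosing $K$ and then $b$ in terms of $L$ and $\eta$, we obtain
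$$\|\tilde y-y\|_{L^2}\leqslant\eta^3,\qquad\|f_2-f_1\|_{L^2}\leqslant\eta^3 .$$
Since $0\in I$, these operations preserve the properties $\partial_zf_2\in I$ and $|\partial_zf_2|\leqslant C_L$.

Let $\beta=\E\partial_zf_2$. If $\tau<\eta$, then $\beta=0$. Otherwise $\beta=\E[Z(f_2-f)]/\tau$. In both cases $|\beta|\leqslant\eta^2$. The function
$$f_3=f_2-\E f_2-\beta e^{\tau^2/2}\sin z$$
satisfies $\E f_3=\E\partial_zf_3=0$ and $\|f_3-f\|_{L^2}\leqslant C_L\eta$. By Eqs.~(\ref{eq:slope}) and~(\ref{eq:Wjj}), and since $\eta^2\leqslant L\eta\omega$,
$$
W_{jj}\,\E(\partial_zf_3)^2\leqslant(1+C_L\eta)\Lambda+C_L\eta^2\leqslant(1+C_1\eta)\,\omega ,
$$
where $C_1$ depends only on $L$. Let $a$ be the largest number in $[0,1-(C_1+1)\eta]$ with $a^2\E f_3^2\leqslant S$. Then $(1-a)\|f_3\|_{L^2}\leqslant C_L\eta$ and $S-a^2\E f_3^2\leqslant C_L\eta$. We take $\psi=af_3+a'\sin v_2$, with $a'$ chosen so that $\E\psi^2=S$.
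\end{proof}

Let $v_{10},\dots,v_{N0}$ be further independent standard normal variables, and let $g\in\rb^{3N}$ collect all the Gaussian variables. We study the iteration
\begin{equation}
\label{eq:iter}
z^0_j=\tau_jv_{j0},\qquad \xi^t_j=\psi_j(z^t_j,v_j),\qquad z^{t+1}=M\xi^t ,
\end{equation}
and we put $T^t=\Diag\big(\partial_z\psi_j(z_j^t,v_j)\big)$.

From now on we consider an arbitrary sequence of $L$-regular problems with $\delta\to0$, so that $N\to\infty$. Constants $C$ may depend on $L$, $\eta$ and $t$, but are uniform along the sequence. The vectors $z^t$, $\xi^t$ and the diagonal of $T^t$ are smooth $C$-Lipschitz functions of $g$.

\subsection{Two Gaussian lemmas}

We use the Gaussian Poincar\'e inequalities $\E|\Phi-\E\Phi|^q\leqslant C_q\E\|\nabla\Phi\|^q$ for $q=2,4$, with $C_2=1$~\cite{pisier}. We write $\kappa(\Phi)=(\E\|\nabla^2\Phi\|^2)^{1/2}$. The first lemma is a form of the second-order Poincar\'e inequality~\cite{chatterjee}.

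\begin{lemma}
\label{lem:stein}
Let $x=(x_1,\dots,x_k)$, $k\leqslant6$, and $\Psi$ be smooth $C$-Lipschitz functions of $g$ with bounded Hessians. Put $\kappa(x)=\sum_a\kappa(x_a)$.
\begin{itemize}
\item[(a)] If $\varphi$ has continuous first derivatives bounded by $C$, then
$$\Big|\cov(\varphi(x),\Psi)-\sum_a\E[\partial_a\varphi(x)]\cov(x_a,\Psi)\Big|\leqslant C\big(\kappa(x)+\kappa(\Psi)\big).$$
\item[(b)] If $\varphi$ also has continuous second derivatives bounded by $C$, then for any Gaussian vector $x'$,
$$|\E\varphi(x)-\E\varphi(x')|\leqslant C\big(\kappa(x)+\|\E x-\E x'\|+\|\cov x-\cov x'\|\big).$$
\end{itemize}
\end{lemma}

\begin{proof}
Let $g_\theta=\theta g+\sqrt{1-\theta^2}\,g'$, with $g'$ an independent copy of $g$. The Gaussian covariance identity reads $\cov(\Phi,\Psi)=\int_0^1\E\langle\nabla\Phi(g),\nabla\Psi(g_\theta)\rangle\,d\theta$. The difference in~(a) is therefore
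$$\sum_a\int_0^1\cov\big(\partial_a\varphi(x),\,\langle\nabla x_a(g),\nabla\Psi(g_\theta)\rangle\big)\,d\theta .$$
By the Poincar\'e inequality in $(g,g')$, the inner product has standard deviation at most $C(\kappa(x_a)+\kappa(\Psi))$. This proves~(a).

For~(b), translations reduce to $\E x=\E x'=0$, and we take $x'$ independent of $g$. Let $x_\theta=\sqrt\theta\,x+\sqrt{1-\theta}\,x'$. The derivative of $\E\varphi(x_\theta)$ is $\frac12\sum_a\E\big[\partial_a\varphi(x_\theta)\big(x_a/\sqrt\theta-x_a'/\sqrt{1-\theta}\big)\big]$. Apply~(a) given $x'$ to the first term, and Gaussian integration by parts to the second. The result is $\frac12\sum_{a,b}\E[\partial_{ab}\varphi(x_\theta)](\cov x-\cov x')_{ab}$, up to an error $C\kappa(x)$. We conclude by integrating over $\theta$.
\end{proof}

We use the following terms along the sequence. A family of numbers $(\epsilon_j)_{j\leqslant N}$ is \emph{small} if $\sum_j\epsilon_j^2=o(N)$. An $N\times N$ matrix $B=B(g)$ with $\|B\|\leqslant C$ and rows $b_i$ is
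\begin{itemize}
\item \emph{negligible} if $\E\|B\|_F^2=o(N)$;
\item \emph{diffuse} if $\E\|B\|_4^4=o(N)$;
\item \emph{stable} if it is smooth in $g$, the Jacobians of its rows satisfy $\|\nabla b_i\|_F\leqslant C$, and the family $(\E\|\nabla b_i\|^2)^{1/2}$ is small.
\end{itemize}
Negligible matrices are diffuse, and bounded deterministic matrices are stable. If $B$ is diffuse, then the family $(\E\|b_i\|_\infty^2)^{1/2}$ is small. By assumption, $M$, $\off(MSM)$ and $\off(W)$ are diffuse.

\begin{lemma}
\label{lem:stable}
Let $B$ be stable, and let $T$ be one of the matrices $T^t$.
\begin{itemize}
\item[(a)] If $\E B$ is diffuse, then $B$ is diffuse.
\item[(b)] If $B$ is diffuse, then $BTM$ is stable.
\item[(c)] If the family $\E T_{jj}$ is small, then $\E[TB]$ is negligible.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\sum_k\E(B_{ik}-\E B_{ik})^4\leqslant C\,\E\sum_k\|\nabla B_{ik}\|^4\leqslant C\,\E\big[\|\nabla b_i\|^2\|\nabla b_i\|_F^2\big]$, whose sum over $i$ is $o(N)$.

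(b) Let $J$ be the Jacobian of the diagonal of $T$, so that $\|J\|\leqslant C$. The $i$-th row $MTb_i$ has Jacobian $M(T\nabla b_i+\Diag(b_i)J)$. Its operator norm is at most $C(\|\nabla b_i\|+\|b_i\|_\infty)$, and its Frobenius norm at most $C(\|\nabla b_i\|_F+\|b_i\|)$.

(c) For any deterministic unit vector $x$,
$$|\E\,T_{jj}b_j^\top x|\leqslant C|\E T_{jj}|+C\var(b_j^\top x)^{1/2}\leqslant C|\E T_{jj}|+C(\E\|\nabla b_j\|^2)^{1/2}.$$
The row norms of $\E[TB]$ thus form a small family.
\end{proof}

\subsection{Distribution of the iterates}

Let $(\mathcal H_t)$ be the following statement: the families $\kappa(z_j^t)$, $\E z_j^t$ and $\var z_j^t-\tau_j^2$ are small, and the matrices $\off(\cov z^t)$ and $(\partial z_j^t/\partial v_{ka})_{j,k}$, $a=1,2$, are diffuse.

\begin{lemma}
\label{lem:iter}
For every $t$, $(\mathcal H_t)$ holds, the family $\E\xi_j^t$ is small, and $\cov\xi^t-S$ is negligible. Moreover, for every deterministic diffuse $B$, the family $\kappa((B\xi^t)_i)$ is small, and
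\begin{equation}
\label{eq:trace}
\tr\big(B\cov(\xi^t,\xi^s)\big)=o(N)\qquad\text{for all }s\leqslant t .
\end{equation}
\end{lemma}

\begin{proof}
The statement $(\mathcal H_0)$ is clear. We assume $(\mathcal H_0),\dots,(\mathcal H_t)$, and prove the claims on $\xi^t$ and then $(\mathcal H_{t+1})$.

\emph{Step 1: one and two coordinates.} Let $s\leqslant t$. We have $\cov(z_j^s,v_{ka})=\E\,\partial z_j^s/\partial v_{ka}$, which for $k=j$ is a small family. By Lemma~\ref{lem:stein}(b), we may compare $(z_j^s,v_j)$ with $(\tau_jZ,v_j)$. With Lemma~\ref{lem:smooth}, this shows that the families $\E\xi_j^s$, $\E T^s_{jj}$ and $\var\xi_j^s-S_j$ are small.

Let $\Gamma=\off(\cov\xi^t)$. The Poincar\'e inequality gives $\|\Gamma\|\leqslant C$. For $j\neq k$, compare $(z_j^t,v_j,z_k^t,v_k)$ with $(\tau_jZ,v_j,\tau_kZ',v_k)$, whose components are independent. This gives $|\Gamma_{jk}|\leqslant\epsilon_j+\epsilon_k+D_{jk}$, where $(\epsilon_j)$ is small and $\|D\|_4^4=o(N)$. Therefore
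$$
\|\Gamma\|_4^4\leqslant3\sum_{j,k}\Gamma_{jk}^2(\epsilon_j^2+\epsilon_k^2+D_{jk}^2)\leqslant C\sum_j\epsilon_j^2+C\sqrt N\,\|D\|_4^2=o(N),
$$
so $\Gamma$ is diffuse. Step 3 will show that it is in fact negligible.

\emph{Step 2: derivatives.} For a deterministic diffuse $B$ and $s\leqslant s'\leqslant t$, let
$$B^{s',s}=B\,(T^{s'}M)(T^{s'-1}M)\cdots(T^{s+1}M),\qquad B^{s,s}=B .$$
We show that these matrices are stable and diffuse, by induction on $s'-s$, for all $B$ at once. This is clear for $s'=s$. For $s'>s$, the matrix $B^{s',s}=B^{s',s+1}T^{s+1}M$ is stable by Lemma~\ref{lem:stable}(b). We also have $B^{s',s}=BT^{s'}M^{s'-1,s}$, and $M^{s'-1,s}$ is stable by the induction hypothesis applied to $M$. By Step 1 and Lemma~\ref{lem:stable}(c), $\E B^{s',s}$ is negligible. Lemma~\ref{lem:stable}(a) then shows that $B^{s',s}$ is diffuse.

Let $\Psi=B\xi^t$ and $x_l^s=(z_l^s,v_l)$. The chain rule gives, for $a=1,2$,
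$$
\frac{\partial\Psi_i}{\partial v_{ka}}=\sum_{s=0}^tB^{t,s}_{ik}\,\partial_{v_a}\psi_k(x_k^s),\qquad
\nabla^2\Psi_i=\sum_{s=0}^t\sum_{l=1}^NB^{t,s}_{il}\,(\nabla x_l^s)^\top\nabla^2\psi_l(x_l^s)\,\nabla x_l^s .
$$
The matrices $(\partial\Psi_i/\partial v_{ka})_{i,k}$ are thus diffuse. Since $\sum_l(\nabla x_l^s)^\top\nabla x_l^s\preccurlyeq CI$, we have $\|\nabla^2\Psi_i\|\leqslant C\sum_s\max_l|B^{t,s}_{il}|$. Hence the family $\kappa(\Psi_i)$ is small.

\emph{Step 3: covariances.} The trace in Eq.~(\ref{eq:trace}) equals $\sum_j\cov(\xi_j^s,\Psi_j)$. Lemma~\ref{lem:stein}(a), applied with $x=x_j^s$, gives
$$
|\cov(\xi_j^s,\Psi_j)|\leqslant C\Big(|\E T^s_{jj}|+\sum_{a=1,2}|\E\,\partial\Psi_j/\partial v_{ja}|+\kappa(z_j^s)+\kappa(\Psi_j)\Big).
$$
The right-hand side is a small family, which proves Eq.~(\ref{eq:trace}). By Step 1, we may take $B=\Gamma$ and $s=t$, and we obtain $\|\Gamma\|_F^2=o(N)$. Together with the estimate of the variances in Step 1, this shows that $\cov\xi^t-S$ is negligible.

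\emph{Step 4: the next iterate.} Step 2 with $B=M$ gives the claims of $(\mathcal H_{t+1})$ on derivatives. The entries of $\E z^{t+1}=M\E\xi^t$ form a small family. Finally, $\cov z^{t+1}-MSM$ is negligible, and $MSM$ has diagonal $(\tau_j^2)$ and a diffuse off-diagonal part.
\end{proof}

\subsection{Convergence of the iterates}

Let $d_t=N^{-1}\sum_j\omega_j\E(z_j^{t+1}-z_j^t)^2$, so that $d_0\leqslant C_L$, and let $\chi=\xi^{t+1}-\xi^t$. We use Eq.~(\ref{eq:W}), then Eq.~(\ref{eq:trace}) for the symmetric matrix $\off(W)$, together with $\|\E\chi\|^2=o(N)$. This gives
\begin{equation}
\label{eq:dt}
Nd_{t+1}=\E\,\chi^\top M\Omega M\chi\leqslant\E\,\chi^\top W\chi=\sum_jW_{jj}\E\chi_j^2+o(N).
\end{equation}
Choose $\varrho_j\in[-1,1]$ so that $\tau_j^2\varrho_j$ is as close as possible to $\cov(z_j^t,z_j^{t+1})$. By $(\mathcal H_t)$ and $(\mathcal H_{t+1})$, the differences form a small family. Let $Z,Z'$ be jointly standard normal with correlation $\varrho_j$, independent of $v_j$. By Lemma~\ref{lem:stein}(b), up to a small family, $\E\chi_j^2$ equals
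$$
\E\big(\psi_j(\tau_jZ,v_j)-\psi_j(\tau_jZ',v_j)\big)^2\leqslant2\tau_j^2(1-\varrho_j)\,\E\big(\partial_z\psi_j(\tau_jZ,v_j)\big)^2 .
$$
The inequality follows from the Hermite expansion in $Z$ given $v_j$, because $1-\varrho^k\leqslant k(1-\varrho)$ on $[-1,1]$. Up to a small family, $2\tau_j^2(1-\varrho_j)$ is the variance of $z_j^{t+1}-z_j^t$. Eqs.~(\ref{eq:contract}) and~(\ref{eq:dt}) therefore give $d_{t+1}\leqslant(1-\eta)d_t+o(1)$.

We now fix $t$, depending only on $L$ and $\eta$, such that $\limsup d_t\leqslant\eta^2$. Since $\omega_j\geqslant\eta/L$,
\begin{equation}
\label{eq:residual}
\E\|z^t-M\xi^t\|^2\leqslant L\eta N+o(N).
\end{equation}

\subsection{End of the proof}

The variables $z_j^t-\E z_j^t$ have uniformly bounded fourth moments. For such laws, convergence against smooth test functions implies convergence in $\mathcal W_2$. By $(\mathcal H_t)$ and Lemma~\ref{lem:stein}(b), the family $\mathcal W_2(z_j^t,\mathcal N(0,\tau_j^2))$ is thus small.

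Let $z_j^*$ be $z_j^t$ recomputed with $v_j$ replaced by an independent copy. It has the law of $z_j^t$ and is independent of $v_j$. Moreover $\E(z_j^*-z_j^t)^2\leqslant2\E\|\nabla_{v_j}z_j^t\|^2$, whose sum over $j$ is $o(N)$. Let $Z_j$ be the Gaussian quantile transform of $z_j^*$, with independent randomization at atoms. Then $Z_j$ is standard normal and independent of $v_j$, and $\E\|\zeta-z^t\|^2=o(N)$. By Lemma~\ref{lem:smooth},
\begin{equation}
\label{eq:close}
\E\|\Xi-\mu-\xi^t\|^2\leqslant C_L\eta N+o(N).
\end{equation}

We claim that each left-hand side in Proposition~\ref{prop:main} is at most $C_L\sqrt\eta\,N+o(N)$, for any sequence of test functions and matrices, with $B$ diffuse in~(d).
\begin{itemize}
\item[(a)] This follows from Eqs.~(\ref{eq:fixed}), (\ref{eq:residual}) and~(\ref{eq:close}).
\item[(b)] Replacing $(H_j,y_j)$ by $(m_j+c_jz_j^t,\tilde y_j)$ costs $C_L\eta N+o(N)$. The new sum is a $C\sqrt N$-Lipschitz function of $g$, so its standard deviation is $O(\sqrt N)$.
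\item[(c)] By Eq.~(\ref{eq:close}), replacing $\Xi-\mu$ by $\xi^t$ costs $C_L\sqrt\eta\,N+o(N)$. The variable $(\xi^t)^\top B\xi^t$ has mean $\tr BS+o(N)$ by Lemma~\ref{lem:iter}, and variance $O(N)$ by the Poincar\'e inequality.
\item[(d)] By Lemma~\ref{lem:iter}, the families $\kappa((B\xi^t)_i)$, $\E(B\xi^t)_i$ and $\var(B\xi^t)_i-(BSB^\top)_{ii}$ are small. We argue as for $z_j^t$ above, and then use Eq.~(\ref{eq:close}).
\end{itemize}
Choose $\eta$ with $C_L\sqrt\eta\leqslant\eps/2$. The construction of the $Z_j$ does not involve the test functions or matrices. If no $\delta_0$ were suitable, there would be a sequence of problems and tests, with $\delta_0\to0$, that contradicts the claim. This proves the proposition.

\section{Proof of Proposition~\ref{prop:exist}}
\label{app:exist}

\paragraph{Existence.}
Let $K=AA^\top/\alpha$, so that $G=K(I+\Lambda K)^{-1}$ and $0<\gamma_i\leqslant K_{ii}$. Consider the box of triples $(\Lambda,\bar r,S)$ with
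$$0\leqslant\Lambda_i\leqslant1/4,\qquad|\bar r_i|\leqslant1,\qquad0\leqslant S_i\leqslant(1+K_{ii}/4)^2 .$$
Given such a triple, define $\gamma$ and $s$ by Eq.~(\ref{eq:linear}), and put $m=(K-\Diag(\gamma))\bar r$. From $(\gamma,m,s)$, define new values of $\Lambda$ and $S$ by Eq.~(\ref{eq:local}), and take $\E R$ as the new value of $\bar r$. This map is continuous, and it preserves the box by the bounds of Section~\ref{sec:log}. By Brouwer's theorem, it has a fixed point.

At this point, $\E U=m+\Diag(\gamma)\bar r=K\bar r$. Thus $\mu:=\E\Xi=(I+\Lambda K)\bar r$, and $G\mu=K\bar r=\E U$. Since $\E U_i=m_i/c_i+G_{ii}\mu_i$, we get $m_i=c_i(M\mu)_i$, which is the remaining equation.

\paragraph{Uniqueness.}
Take two solutions, the second denoted by primes, and build Eq.~(\ref{eq:variables}) for both from the same $(Z_i,y_i)$. With $\zeta_i=\tau_iZ_i$ and $\phi_i=\Xi_i-\mu_i$, Eq.~(\ref{eq:ident}) gives
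\begin{equation}
\label{eq:decomp}
U_i=(G\mu)_i+\zeta_i+G_{ii}\phi_i,\qquad R_i=(\mu-\Lambda G\mu)_i-\Lambda_i\zeta_i+\phi_i/c_i .
\end{equation}
We compare with a linear model. Let $g$ be a standard normal vector in $\rb^n$, common to both solutions. Put $\phi^*=S^{1/2}g$, $\zeta^*=M\phi^*$ and $w^*=Q^{-1}X^\top(\mu+\phi^*)$, and define $U^*,R^*$ from $\zeta^*,\phi^*$ by Eq.~(\ref{eq:decomp}). Then $U^*=Xw^*$ and $X^\top R^*=\alpha w^*$, so that
$$(U^*-U^{*\prime})^\top(R^*-R^{*\prime})=\alpha\|w^*-w^{*\prime}\|^2\geqslant0 .$$
Starred and unstarred variables have the same variances. In both models, $\zeta_i$ and $\zeta_i'$ are uncorrelated with $\phi_i$ and $\phi_i'$, by Eq.~(\ref{eq:orth}) in one case and because $M_{ii}=0$ in the other. Expanding the products, we find
\begin{align*}
&\E(U_i-U_i')(R_i-R_i')-\E(U_i^*-U_i^{*\prime})(R_i^*-R_i^{*\prime})\\
&\qquad=(\Lambda_i+\Lambda_i')\big(\tau_i\tau_i'-\E\zeta_i^*\zeta_i^{*\prime}\big)+\Big(\frac{G_{ii}}{c_i'}+\frac{G_{ii}'}{c_i}\Big)\big(\sqrt{S_iS_i'}-\E\phi_i\phi_i'\big),
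\end{align*}
which is nonnegative by the Cauchy--Schwarz inequality. Hence $\sum_i\E(U_i-U_i')(R_i-R_i')\geqslant0$.

On the other hand, $R_i-R_i'=\sigma(U_i')-\sigma(U_i)$, and $\sigma$ is increasing. Thus $U=U'$ and $R=R'$ almost surely. It follows that $(\gamma_i-\gamma_i')R_i=H_i'-H_i$ is a function of $Z_i$. Since $R_i$ has the sign of $y_i-1/2$, which is not constant and is independent of $Z_i$, we must have $\gamma_i=\gamma_i'$. Then $m_i=m_i'$ and $s_i=s_i'$, and Eq.~(\ref{eq:local}) determines the other unknowns.

\section{Proof of Theorems~\ref{theo:main} and~\ref{theo:weak}}
\label{app:L2}

\paragraph{\textbf{(A2)} implies \textbf{(A3)}, with a larger $L$.}
The matrix inequality is clear, and a solution exists by Proposition~\ref{prop:exist}. We have $\|G\|\leqslant\|K\|\leqslant L$ and $\gamma_i\leqslant L$. Hence $S_i\leqslant C_L$ and $s_i\leqslant C_L$. Finally, $m=(K-\Diag(\gamma))\E R$ by Appendix~\ref{app:exist}, so $\|m\|\leqslant2L\sqrt n$. It remains to prove Theorem~\ref{theo:weak}.

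\paragraph{Regularity.}
Eq.~(\ref{eq:local}) gives $\Lambda_i/c_i=\E\big[\ell''(U_i)/(1+\gamma_i\ell''(U_i))\big]$, and we have $|U_i-H_i|\leqslant L$. Thus $\Lambda_i\geqslant1/C_L$ whenever $m_i^2+s_i^2\leqslant L^2$, which fails for at most $n/L$ indices. By \textbf{(A3)}, we obtain $X^\top X+\alpha I\preccurlyeq C_LQ$. Hence $\|G\|\leqslant C_L$, and $\|PQ^{-1}X^\top\|\leqslant C_L$ for $P$ as in the theorem. With the bounds of Section~\ref{sec:log}, the solution is $C_L$-regular. We apply Proposition~\ref{prop:main} with an accuracy $\eps'\leqslant1$, to be chosen in terms of $L$ and $\eps$.

\paragraph{The minimizer is close to $\tilde w$.}
As in~\cite[Proposition 2]{bach}, we show that $F$ exceeds $F(\tilde w)$ on an ellipsoid. Let $\|v\|_*^2=\|Xv\|^2+\alpha\|v\|^2$, which defines a norm since $Q$ is invertible. By Eq.~(\ref{eq:kkt}),
$$F'(\tilde w)=X^\top\big(\Lambda e+\sigma(U-e)-\sigma(U)\big),$$
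so that $|v^\top F'(\tilde w)|\leqslant\|e\|\,\|v\|_*$. Since $\E\|U\|^2\leqslant C_Ln$, Markov's inequality gives an event of probability at least $1-\eps/4$ on which $\|X\tilde w\|^2\leqslant C_Ln/\eps$ and $\|e\|^2\leqslant8\eps'n/\eps$.

On this event, let $\|v\|_*^2\leqslant n$. Outside a set of at most $n/L$ indices, $|x_i^\top\tilde w|$ and $|x_i^\top v|$ are bounded by a constant depending on $L$ and $\eps$. For the indices outside this set, $\ell''$ is bounded below between $x_i^\top\tilde w$ and $x_i^\top(\tilde w+v)$. Using convexity for the other indices, and then \textbf{(A3)}, we get
$$F(\tilde w+v)-F(\tilde w)\geqslant c\,\|v\|_*^2-\|e\|\,\|v\|_*,$$
where $c>0$ depends only on $L$ and $\eps$. For small $\eps'$, the right-hand side is positive when $\|v\|_*^2=n$. The strictly convex function $F$ then has a unique minimizer. It lies inside the ellipsoid, and
\begin{equation}
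\label{eq:wclose}
\|\hat w_\lambda-\tilde w\|_*\leqslant\|e\|/c\leqslant c^{-1}(8\eps'n/\eps)^{1/2}.
\end{equation}

\paragraph{The four statements.}
Statement~(a) follows from Eqs.~(\ref{eq:kkt}) and~(\ref{eq:wclose}).

For~(b), we first replace $x_i^\top\hat w_\lambda$ by $U_i$. Clipping the first argument of $\varphi_i$ at level $b\geqslant1$ changes the average by at most $\|U\|^2/(nb)$, whose mean is at most $C_L/b$. We extend the clipped function linearly to $y\in[0,1]$, and by constants beyond. Composed with $u_i$, it is $C_Lb$-Lipschitz in $(h,y)$. We conclude by Proposition~\ref{prop:main}(b), choosing $b$ large and then $\eps'$ small.

For~(c) and~(d), Eq.~(\ref{eq:wclose}) allows us to replace $\hat w_\lambda$ by $\tilde w$. With $B=PQ^{-1}X^\top$, we have $P(\tilde w-\bar w)=B(\Xi-\mu)$ and $BSB^\top=PVP^\top$. Thus~(d) follows from Proposition~\ref{prop:main}(d), after rescaling $B$. Write $P(\bar w-w_0)=\beta\theta$, with $\beta\geqslant0$ and $\|\theta\|=1$. Then
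$$\|P(\tilde w-w_0)\|^2=\beta^2+2\beta\,\theta^\top B(\Xi-\mu)+\|B(\Xi-\mu)\|^2 .$$
By Proposition~\ref{prop:main}(c) for $B^\top B$, the last term is within $C_L\eps'n$ of $\tr PVP^\top$ in $L^1$. The same statement for $B^\top\theta\theta^\top B$ gives $\E(\theta^\top B(\Xi-\mu))^2\leqslant C_L(1+\eps'n)$. Since $n\geqslant\delta_0^{-4}$, Markov's inequality gives~(c) for $\eps'$ and $\delta_0$ small enough, uniformly in $\beta$.

\section{Proof of Proposition~\ref{prop:typical}}
\label{app:typical}

Replace $X$ by its projection on the convex set $\{\|X\|^2\leqslant L\}$. This projection is $1$-Lipschitz for the Frobenius norm and commutes with sign changes of rows. For every $\bar y$, the solution has $(\Lambda,S)$ in the box $[0,1/4]^n\times[0,(1+L/4)^2]^n$.

Let $D$ be either $M$ or $\off(MSM)$, seen as a function of $(X,\Lambda,S)$. Since $\|Q^{-1}\|\leqslant1$, it is $C_L$-Lipschitz for the Frobenius norms. Fix $(\Lambda,S)$ and $i\neq j$. Flipping row $i$ and a row other than $i,j$ changes the sign of $D_{ij}$, so $\E D_{ij}=0$. Concentration then gives $\E D_{ij}^4\leqslant C_L/n^2$, and hence $\E\|D\|_4\leqslant C_L$. As $\|\cdot\|_4\leqslant\|\cdot\|_F$, a second use of concentration gives
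$$\P(\|D\|_4\geqslant C_L+t)\leqslant2e^{-nt^2/C_L}.$$
A grid of mesh $n^{-1/2}$ in the box has at most $e^{C_Ln\log n}$ points, and moving to the nearest one changes $\|D\|_4$ by at most $C_L$. A union bound, with $t$ a large multiple of $\sqrt{\log n}$, concludes the proof.

\section{Proof of Theorem~\ref{theo:L1}}
\label{app:L1}

\paragraph{Regularity.}
We have $\|G\|\leqslant\|A\|^2\leqslant L^2+1$ and $\gamma_j\leqslant\|a_j\|^2$ for all $j\leqslant N$. All residuals are bounded by $L$. For $i\leqslant n$, we have $\Lambda_i\leqslant L/4$, and $r_i$ is $C_L$-Lipschitz (in the resampling setting, we clip the weight to $[0,L]$ in the definition of $\rho_i$). For the penalty terms,
\begin{equation}
\label{eq:gamma}
1\geqslant\gamma_{n+j}\geqslant\frac1{(Q_{n+j})_{jj}}\geqslant\frac1{1+\|X\|^2\max_{i\leqslant n}\Lambda_i},\qquad q_j\geqslant\P\big(|Z_{n+j}|>\nu/s_{n+j}\big).
\end{equation}
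Hence $r_{n+j}$ is $C_L$-Lipschitz, and $\Lambda_{n+j}=(q_j^{-1}-1)/\gamma_{n+j}\leqslant C_L$. By Eq.~(\ref{eq:orth}), the solution is $C_L$-regular. We apply Proposition~\ref{prop:main} with an accuracy $\eps'\leqslant1$.

\paragraph{Coefficients and signs.}
The optimality conditions read $\hat w=A^\top\hat r$, where $-\hat r_j$ is a subgradient of the $j$-th loss at $a_j^\top\hat w$. Let $v=\hat w-\tilde w$. By Eq.~(\ref{eq:kkt}),
\begin{equation}
\label{eq:v}
A\hat w-U=Av-e,\qquad v=A^\top(\hat r-R-\Lambda e).
\end{equation}
Subgradients are monotone, so $(Av-e)^\top(\hat r-R)\leqslant0$. Therefore
$$\|v\|^2\leqslant e^\top(\hat r-R)-(Av)^\top\Lambda e\leqslant C_L\|e\|\big(\sqrt N+\|v\|\big).$$
It follows that $\E\|v\|^2$ and $\E\|A\hat w-U\|^2$ are at most $C_L\sqrt{\eps'}N$. This proves the first inequality of the theorem.

The same bound holds for $\E\|\hat r-R\|^2$. For the first $n$ coordinates, this is because the losses have Lipschitz derivatives. For the last $p$ coordinates, it then follows from the second identity in Eq.~(\ref{eq:v}), since $A^\top=[X^\top,I]$. Thus $\hat h_j=\hat w_j-\gamma_{n+j}\hat r_{n+j}$ satisfies $\sum_j\E(\hat h_j-H_{n+j})^2\leqslant C_L\sqrt{\eps'}N$. Now $\hat w_j$ is obtained by soft-thresholding $\hat h_j$ at $\nu\gamma_{n+j}$, and $H_{n+j}$ has a density bounded by $L$. Hence, for all $b>0$,
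$$\P(\sign\hat w_j\neq\sign U_{n+j})\leqslant4Lb+b^{-2}\,\E(\hat h_j-H_{n+j})^2 .$$
We sum over $j$, and choose $b$ and then $\eps'$ small.

\paragraph{Lower bound and existence in the sampling setting.}
For $i\leqslant n$, we have $\Xi_i=c_iR_i+\Lambda_iH_i$ and $\partial_yr_i\geqslant(1+\gamma_i/4)^{-1}$. Conditioning on $Z_i$ in Eq.~(\ref{eq:local}) gives
\begin{equation}
\label{eq:Slow}
S_i\geqslant\bar y_i(1-\bar y_i)\,(1+\|X\|^2/4)^{-2}.
\end{equation}
Let $b=Q_{n+j}^{-1}a_{n+j}$. By Eq.~(\ref{eq:linear}), $s_{n+j}^2\geqslant\|Xb\|^2\min_{i\leqslant n}S_i$. We can write $Q_{n+j}=\sum_{i\leqslant n}\Lambda_ix_ix_i^\top+D$, where $D\succcurlyeq I$ is diagonal and $D_{jj}=1$. Then $D(b-a_{n+j})=-\sum_{i\leqslant n}\Lambda_ix_ix_i^\top b$, so that $\|b-a_{n+j}\|\leqslant\|X\|\,\|Xb\|/4$. Hence $\|X_j\|\leqslant(1+\|X\|^2/4)\|Xb\|$, which proves Eq.~(\ref{eq:slow}).

For existence, we use the map of Appendix~\ref{app:exist}. For $i\leqslant n$, we keep the same constraints and add Eq.~(\ref{eq:Slow}). Then Eqs.~(\ref{eq:slow}) and~(\ref{eq:gamma}) hold whatever the other coordinates are. The new values of the $\Lambda_{n+j}$ are therefore bounded by a number $\bar\Lambda$ that depends only on $(X,\bar y,\nu)$. We complete the box by
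$$0\leqslant\Lambda_{n+j}\leqslant\bar\Lambda,\qquad|\bar r_{n+j}|\leqslant\nu,\qquad0\leqslant S_{n+j}\leqslant(1+\bar\Lambda)^2\nu^2 .$$
The map preserves this box, and it is continuous because the $s_{n+j}$ stay away from zero. As before, a fixed point is a solution.

\begin{thebibliography}{99}
\small

\bibitem{bach} F.~Bach. Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4:384--414, 2010.

\bibitem{ostrovskii} D.~Ostrovskii and F.~Bach. Finite-sample analysis of M-estimators using self-concordance. \emph{Electronic Journal of Statistics}, 15, 2021.

\bibitem{marteau} U.~Marteau-Ferey, D.~Ostrovskii, F.~Bach, and A.~Rudi. Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. In \emph{COLT}, 2019.

\bibitem{surcandes} P.~Sur and E.~J. Cand\`es. A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{PNAS}, 116, 2019.

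\bibitem{bayati} M.~Bayati and A.~Montanari. The LASSO risk for Gaussian matrices. \emph{IEEE Transactions on Information Theory}, 58, 2012.

\bibitem{elkaroui} N.~El Karoui, D.~Bean, P.~J. Bickel, C.~Lim, and B.~Yu. On robust regression with high-dimensional predictors. \emph{PNAS}, 110, 2013.

\bibitem{donoho} D.~Donoho and A.~Montanari. High dimensional robust M-estimation: asymptotic variance via approximate message passing. \emph{Probability Theory and Related Fields}, 166, 2016.

\bibitem{salehi} F.~Salehi, E.~Abbasi, and B.~Hassibi. The impact of regularization on high-dimensional logistic regression. In \emph{NeurIPS}, 2019.

\bibitem{saeed} A.~Montanari and B.~Saeed. Universality of empirical risk minimization. In \emph{COLT}, 2022.

\bibitem{gerbelot} C.~Gerbelot, A.~Abbara, and F.~Krzakala. Asymptotic errors for teacher-student convex generalized linear models (or: how to prove Kabashima's replica formula). \emph{IEEE Transactions on Information Theory}, 69, 2023.

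\bibitem{bao} Z.~Bao, Q.~Han, and X.~Xu. A leave-one-out approach to approximate message passing. arXiv:2312.05911, 2023.

\bibitem{dudeja1} R.~Dudeja, Y.~M. Lu, and S.~Sen. Universality of approximate message passing with semi-random matrices. arXiv:2204.04281, 2022.

\bibitem{dudeja2} R.~Dudeja, S.~Sen, and Y.~M. Lu. Spectral universality of regularized linear regression with nearly deterministic sensing matrices. arXiv:2208.02753, 2022.

\bibitem{gorini} N.~Gorini, C.~Jones, D.~Kunisky, and L.~Pesenti. Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729, 2026.

\bibitem{lei} L.~Lei, P.~J. Bickel, and N.~El Karoui. Asymptotics for high dimensional regression M-estimates: fixed design results. \emph{Probability Theory and Related Fields}, 172, 2018.

\bibitem{opper} M.~Opper and O.~Winther. Adaptive and self-averaging Thouless--Anderson--Palmer mean-field theory for probabilistic modeling. \emph{Physical Review E}, 64, 2001.

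\bibitem{malzahn} D.~Malzahn and M.~Opper. An approximate analytical approach to resampling averages. \emph{Journal of Machine Learning Research}, 4, 2003.

\bibitem{takahashi} T.~Takahashi and Y.~Kabashima. Semi-analytic approximate stability selection for correlated data in generalized linear models. arXiv:2003.08670, 2020.

\bibitem{bolthausen} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Communications in Mathematical Physics}, 325, 2014.

\bibitem{ma} J.~Ma and L.~Ping. Orthogonal AMP. \emph{IEEE Access}, 5, 2017.

\bibitem{rangan} S.~Rangan, P.~Schniter, and A.~K. Fletcher. Vector approximate message passing. \emph{IEEE Transactions on Information Theory}, 65, 2019.

\bibitem{chatterjee} S.~Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probability Theory and Related Fields}, 143, 2009.

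\bibitem{surchen} P.~Sur, Y.~Chen, and E.~J. Cand\`es. The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. \emph{Probability Theory and Related Fields}, 175, 2019.

\bibitem{ledoux} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem{stability} N.~Meinshausen and P.~B\"uhlmann. Stability selection. \emph{Journal of the Royal Statistical Society, Series B}, 72, 2010.

\bibitem{pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206. Springer, 1986.

\end{thebibliography}

\end{document}
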